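# Which Search Biases Can an Indicator Have? Limits of Bi-objective Weighted Hypervolumes and Submodular Indicators for All Smooth Positive Density Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preferences of a quality indicator can be read off from the limit density of its optimal μ-distributions. For the bi-objective hypervolume with a continuous weight $w$, this density is proportional to $\sqrt{w\,n_1n_2}$, where $n$ is the unit normal of the Pareto front. We study the inverse question: which functions of position and normal can be the limit density of one indicator on all fronts at once? We consider tame (for example, subanalytic) problems in a fixed box whose fronts have full dimension.

For two objectives, we prove that no weight function, however irregular, yields any such density law other than the square-root law. Singular weight measures, in contrast, yield every law whose homogeneous extension is concave in the normal. Conversely, every law obtained from a weight measure is within a factor 4 of a concave one. Hence no weighting can express a sharp preference for a trade-off.

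We then show that Pareto compliance is not the cause of this restriction. For any number of objectives, every smooth, strictly positive law is realized by a continuous, submodular and strictly Pareto-compliant indicator. This indicator averages a distance to the dominated region. Its limit density is a power of the Gauss curvature of the unit ball, so that designing an indicator amounts to solving Minkowski's problem.

*Key words:* multiobjective optimization, hypervolume indicator, optimal μ-distributions, Pareto compliance, preference articulation

## 1. Introduction

An indicator-based algorithm looks for $\mu$ solutions with the best value of a quality indicator. Choosing the indicator therefore means choosing which parts of the Pareto front receive many solutions. Auger et al. (2012) made this bias precise for the weighted hypervolume of Zitzler et al. (2007). For two objectives and a continuous weight $w$, and assuming that a regular limit density exists, they found that optimal μ-distributions have a density along the front proportional to

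$$\sqrt{w(z)\,n_1n_2},\tag{1}$$

where $n=(n_1,n_2)$ is the unit normal at $z$.

The purpose of such a formula is to let users select an indicator that agrees with their preferences. If the front is known, Eq. 1 can be solved for $w$ (Auger et al., 2009). Normally, however, the indicator is fixed before the front is known, and many preferences concern trade-offs instead of positions. A user may ask for knees (Branke et al., 2004), or for a spacing that ignores the slope. This leads to the question of *which rules for the density, in terms of position and trade-off, an indicator can implement on all fronts simultaneously.*

Several alternatives to the hypervolume are available. Cone-based hypervolumes model trade-off preferences by changing the dominance relation (Emmerich et al., 2013). Strict Pareto compliance is retained by combined indicators (Falcón-Cardona et al., 2022), the integral R2 indicator (Schäpermeier and Kerschke, 2024) and magnitude (Emmerich, 2026). Biases have been examined one indicator at a time, often numerically (Tanabe and Ishibuchi, 2020). The closest structural result is due to Wittmann and Boehmer (2026), who show that all continuous, Pareto-compliant and *additive* indicators are sums of measures of the dominated region and of its projections. Their theorem describes the form of these indicators, but not their limit densities.

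In this paper, we address the inverse question for tame problems with fronts of full dimension. In particular, we

- prove that, for two objectives, Eq. 1 is the only density law obtainable from a positive integrable weight function (Theorem 1);
- determine the laws of all bi-objective additive indicators up to a factor 4: each is within this factor of a concave law, and every concave law occurs (Theorems 2 and 3);
- derive, for any number of objectives, the limit density and the exact asymptotic optimality gap of a family of submodular, strictly Pareto-compliant indicators (Theorem 4); and
- show that this family realizes every smooth, strictly positive law (Theorem 5).

Theorem 2 uses a tree construction of Rao et al. (1992) from wire routing. The indicators of Theorem 4 are expected utilities in the sense of Hansen and Jaszkiewicz (1998), and their distance generalizes that of IGD⁺ (Ishibuchi et al., 2015). Their analysis borrows two ideas from the approximation of convex bodies: nets of points and normals (Dudley, 1974), and the reduction to quantization (see Gruber, 2004).

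Section 2 fixes the setting. Weighted hypervolumes are treated in Sec. 3 and submodular indicators in Sec. 4. Section 5 gives examples and Sec. 6 concludes. The longer proofs are collected in the appendix.

## 2. Indicators and Density Laws: General Aspects and Notations

We minimize $k\ge2$ objectives and put $d=k-1$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors, the minimum $\wedge$ and the maximum $\vee$ are taken componentwise. The region weakly dominated by $A$ is $D(A)=A+\mathbb R^k_{\ge0}$, and we say that $A$ *covers* its points.

All objective vectors lie in a fixed bounded open box $Z$. An *indicator* $I$ is a real function of the nonempty finite subsets of $Z$. It depends neither on the problem nor on $\mu$. It is *strictly Pareto-compliant* if $D(A)\supseteq D(B)$ implies $I(A)\ge I(B)$, with strict inequality when $D(A)\ne D(B)$. It is *submodular* if the gain from adding a point does not increase as the set grows. Continuity refers to the Hausdorff distance.

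A problem is given by its compact set $Y\subset Z$ of attainable vectors. We write $F$ for its Pareto front, $D=D(Y)$, and $\sigma$ for $d$-dimensional surface measure. An *optimal μ-distribution* maximizes $I$ among the subsets of $Y$ with at most $\mu$ points. If $I$ is continuous and strictly Pareto-compliant and $F$ is infinite, such sets exist and consist of $\mu$ distinct points of $F$.

**Definition 1** (Tame problem). *We call $Y$ tame if it is definable in an o-minimal expansion of the real field and $F$ has dimension $d$.*

Definability holds for problems built from polynomials, analytic functions on compact boxes, exponentials, real powers, minima and maxima (van den Dries and Miller, 1996). The front may be disconnected and may have kinks.

**Lemma 1.** *If $Y$ is tame, then $F$ contains a $C^2$ hypersurface $F^\circ$, open in $\partial D$ and with unit normal $n(p)>0$, such that $\overline F\setminus F^\circ$ has dimension less than $d$.*

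*Proof.* The boundary $\partial D$ is the graph of a definable Lipschitz function over the hyperplane $\mathbf 1^\perp$. By cell decomposition, $\overline F$ is, up to a set of lower dimension, a finite union of $C^2$ pieces of $F$ that are open in $\partial D$ and on which each $n_i\ge0$ has constant sign. If $n_i=0$ on a piece, the $i$th coordinate direction is tangent to it. Then $F$ contains an axis-parallel segment, which is impossible. □

**Definition 2** (Density law). *A density law is a continuous function $\rho:Z\times\mathbb R^k_{\ge0}\to[0,\infty)$ that is homogeneous of degree one in its second argument $n$ and positive for $n>0$. It defines on $F^\circ$ the measure $d\gamma=\rho(p,n(p))\,d\sigma(p)$. An indicator realizes $\rho$ if, for every tame $Y$ and every choice of optimal μ-distributions $A_\mu$,*

$$\frac1\mu\sum_{a\in A_\mu}\delta_a\longrightarrow\frac{\gamma}{\gamma(F)}\qquad\text{weakly as }\mu\to\infty .$$

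We call a law *concave* if $\rho(z,\cdot)$ is concave for each $z$. Eq. 1 is an example.

## 3. Density Laws of Weighted Hypervolumes for Two Objectives

Throughout this section, $k=2$. A *weight measure* is a finite Borel measure $m$ on $Z$ that is positive on nonempty open sets and vanishes on horizontal and vertical lines. An *additive indicator* is one of the form

$$I(A)=m(D(A))+\varphi_1\big(\min_{a\in A}a_1\big)+\varphi_2\big(\min_{a\in A}a_2\big),\tag{2}$$

where $m$ is a weight measure and $\varphi_1,\varphi_2$ are continuous and nonincreasing. These indicators are continuous, submodular and strictly Pareto-compliant.

Weighted hypervolumes correspond to $dm=w\,dz$, with the $\varphi_i$ accounting for a reference point beyond the upper corner of $Z$. More generally, consider a continuous, strictly Pareto-compliant indicator on the quadrant below such a reference point that satisfies $I(A\cup B)=I(A)+I(B)-I(\{a\wedge b:a\in A,b\in B\})$. By Wittmann and Boehmer (2026, Theorem 2 and Corollary 3), it has the form of Eq. 2 on $Z$.

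### 3.1. Comparing Different Fronts

Limit densities are normalized separately on each front. To compare fronts, we charge a price $\lambda>0$ per point. In Secs. 3.1–3.3, a *segment* is a compact segment of negative slope in $Z$. For a segment $S$ with endpoints $p,q$, let $T_S$ be the open triangle with vertices $p$, $q$ and $p\vee q$. Put

$$E_\lambda(S)=\min_{A\subset S}\big[\lambda|A|+m(T_S\setminus D(A))\big].$$

Only sets with $|A|\le m(Z)/\lambda$ matter, and $T_S\setminus D(A)$ is open. By Fatou's lemma and compactness, the minimum exists and is lower semicontinuous in $S$. Moreover, $E_\lambda(S)\to0$ as $\lambda\to0$.

**Lemma 2.** *If an additive indicator realizes $\rho$, there is a function $\psi$ such that, as $\lambda\to0$, we have $\psi(\lambda)/\lambda\to\infty$ and $E_\lambda(S)/\psi(\lambda)\to\gamma(S)$ for every segment $S$.*

*Proof.* See Appendix 7.1. Only fronts consisting of two segments are used. □

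### 3.2. Weight Functions

We first ask whether an irregular weight function can change the dependence on the slope.

**Theorem 1** (Rigidity of the square-root law). *Let an additive indicator realize $\rho$, and let $w$ be the density of the absolutely continuous part of $m$. Unless $w=0$ almost everywhere, there is a constant $c>0$ such that $\rho(z,n)=c\sqrt{w(z)n_1n_2}$ for almost all $z$ and all $n$.*

*Proof.* Fix a unit vector $n>0$. For a segment $J$ with this normal, $T_J$ has area $n_1n_2|J|^2/2$. By differentiation of measures (Rudin, 1987, Ch. 7), for almost every $p$,

$$2\sqrt{m(T_J)}/|J|\longrightarrow v(p):=\sqrt{2w(p)n_1n_2}$$

as $J\ni p$ shrinks to $p$. The left side is at most a constant times the square root of the Hardy–Littlewood maximal function of $m$ at $p$. That square root is locally integrable, by the weak $L^1$ inequality. By Fubini's theorem, almost every line with normal $n$ inherits both the almost everywhere convergence and the integrability. Let $S$ lie on such a line.

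The value $E_\lambda(S)+\lambda$ is the minimum of $\sum_J(\lambda+m(T_J))$ over partitions of $S$ into segments, and

$$\lambda+m(T_J)\ge2\sqrt{\lambda\,m(T_J)} .$$

The mesh of minimizing partitions tends to zero because $m$ is positive on open sets. Fatou's lemma gives $\liminf E_\lambda(S)/\sqrt\lambda\ge\int_Sv\,d\sigma$.

Conversely, cut $S$ from left to right into pieces with $m(T_J)=\lambda$. Equality then holds above, except for a last piece that costs at most $2\lambda$. Dominated convergence now yields $E_\lambda(S)/\sqrt\lambda\to\int_Sv\,d\sigma$.

This limit is positive for some $S$. By Lemma 2, $\psi(\lambda)/\sqrt\lambda$ therefore tends to a constant $c'>0$, which does not depend on $n$, and $\int_Sv\,d\sigma=c'\gamma(S)$ for all the segments considered. Thus $v=c'\rho(\cdot,n)$ almost everywhere. Apply this to a countable dense set of normals and use continuity. □

### 3.3. Weight Measures: A Necessary Condition

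A singular measure may have unrelated structure at every scale, so that no local formula for $E_\lambda$ is available. We replace it by a random finite set. Let $\Xi$ be a Poisson process with intensity $m/\lambda$, and let $N(S)$ be the least number of points of $S$ that cover $\Xi\cap T_S$.

**Lemma 3.** *For every segment, $\lambda\,\mathbb EN(S)\le E_\lambda(S)\le2\lambda\,\mathbb EN(S)$.*

*Proof.* For the first inequality, take a minimizer for $E_\lambda(S)$ and add one point for each uncovered point of $\Xi\cap T_S$.

For the second, scan $\Xi\cap T_S$ from left to right. Whenever a point is not yet covered, call it a *trigger* and select the point of $S$ vertically below it. No point of $S$ covers two triggers, so the selected set $A$ has $N(S)$ elements. An additional point $z\in T_S$ with a new first coordinate would be a trigger exactly if $z\notin D(A)$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that $\mathbb E\sum_{z\in\Xi}g(z,\Xi)=\lambda^{-1}\int\mathbb Eg(z,\Xi\cup\{z\})\,dm(z)$ for $g\ge0$. It gives $\lambda\,\mathbb E|A|=\mathbb E\,m(T_S\setminus D(A))$. The expected cost of $A$ is therefore $2\lambda\,\mathbb EN(S)$. □

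The next lemma joins the covers on all parallel lines into one tree, at the expense of a factor 2. The construction and the counting idea are due to Rao et al. (1992). We prove the version that we need.

**Lemma 4.** *Let $X\subset\mathbb R^2$ be finite and $n>0$. Let $c(t)$ be the least number of points on the line $n\cdot z=t$ that cover $\{x\in X:n\cdot x>t\}$. There is a tree with straight edges in which every $x\in X$ starts a path that is nonincreasing in both coordinates and ends in a ray of direction $-\mathbf 1$, and such that, for almost all $t$, at most $2c(t)+1$ edges cross the line $n\cdot z=t$.*

*Proof.* Call $n\cdot z$ the *level* of $z$. Start with the points of $X$ as current nodes. Repeatedly take two current nodes $p,q$ for which $p\wedge q$ has the highest level, and replace them by a parent $p\wedge q$ joined to both. Attach the ray to the last node. The levels of successive mergers do not increase.

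Let $t$ differ from the level of every $x\wedge x'$ with $x,x'\in X$. Stop after all mergers above level $t$, and let $r_1,\dots,r_j$ be the current nodes above that level. They are the upper ends of the crossing edges. Their pairwise minima lie below level $t$, so they are incomparable, and we order them from left to right.

We claim that $z_i=r_i\vee r_{i+1}$ is weakly dominated by a point of $X$ above level $t$. The node $r_i$ has a descendant $x\in X$ with the same second coordinate, and $r_{i+1}$ has a descendant $y\in X$ with the same first coordinate. If neither is $\le z_i$, then both are $\ge z_i$. In that case, stop the process after all mergers of level at least $n\cdot z_i$. The current ancestors of $x$ and $y$ are distinct nodes of level at least $n\cdot z_i$. They lie on the horizontal and on the vertical line through $z_i$, respectively, so both are $\ge z_i$. Another merger of level at least $n\cdot z_i$ is then possible, a contradiction.

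Hence every cover counted by $c(t)$ covers $z_1,\dots,z_{j-1}$. A point covering $z_i$ and $z_l$ with $l\ge i+2$ is $\le r_{i+1}\wedge r_l$ and so lies below level $t$. Thus $j-1\le2c(t)$. □

The same tree supplies covers on lines of every other negative slope, which links the densities at different slopes.

**Theorem 2** (Concavity up to a factor 4). *If an additive indicator realizes $\rho$, then for all $z\in Z$ and all vectors $n^1,\dots,n^l>0$,*

$$\sum_{j=1}^l\rho(z,n^j)\le4\,\rho\Big(z,\sum_{j=1}^ln^j\Big).\tag{3}$$

*Equivalently, the least concave homogeneous majorant of $\rho(z,\cdot)$ is at most $4\rho(z,\cdot)$.*

*Proof.* Let $n=\sum_jn^j$. Take a short segment near $z$ with normal $n$. Let $S_t$ be its translate along $\mathbf 1$ to level $t$, for $t$ in a short compact interval. By Lemma 2, this interval is the union of the closed sets

$$\{t:E_\lambda(S_t)\le i\,\psi(\lambda)\text{ for all }\lambda\le1/i\},\qquad i\in\mathbb N .$$

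By Baire's theorem, one of them contains an interval $[t_0,t_1]$ with $t_0<t_1$. Let $\Pi$ be the parallelogram formed by the corresponding $S_t$, and let $\Pi'$ be a closed parallelogram in its interior. Write $S^j_t=\Pi'\cap\{x:n^j\cdot x=t\}$. Below, $C$ denotes constants independent of $\lambda$ and $\Xi$.

Apply Lemma 4 to $X=\Xi\cap\Pi$. The points of $\Pi$ above level $t$ lie in $T_{S_t}$ or are covered by an endpoint of $S_t$, so $c(t)\le N(S_t)+2$. Cut the edges to the slab $t_0\le n\cdot x\le t_1$, and let $V\ge0$ be the sum of the displacement vectors of the resulting pieces. Then

$$n\cdot V\le2\int_{t_0}^{t_1}N(S_t)\,dt+C .$$

A bounded number of equally spaced points on $S^j_t$ covers the part of its triangle outside $\Pi$. Any point of $X$ in the triangle is covered by the point where its path crosses the line of $S^j_t$. That crossing belongs to $S^j_t$, and hence to the slab. The number of crossings in the slab integrates over $t$ to $n^j\cdot V$, so

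$$\int N(S^j_t)\,dt\le n^j\cdot V+C .$$

Sum over $j$, take expectations and apply Lemma 3:

$$\sum_j\int E_\lambda(S^j_t)\,dt\le4\int_{t_0}^{t_1}E_\lambda(S_t)\,dt+C\lambda .$$

Divide by $\psi(\lambda)$ and let $\lambda\to0$, using Fatou's lemma on the left and dominated convergence on the right. By homogeneity, the result is

$$\sum_j\int_{\Pi'}\rho(x,n^j)\,dx\le4\int_\Pi\rho(x,n)\,dx .$$

Let $\Pi'$ exhaust $\Pi$ and divide by the area. Since $\Pi$ can be taken arbitrarily close to $z$, Eq. 3 follows. The majorant is the supremum of the left side of Eq. 3 over all decompositions of $n$. □

### 3.4. Weight Measures: A Sufficient Condition

Apart from the factor 4, Theorem 2 has a converse.

**Theorem 3** (Realization of concave laws). *For every concave density law $\rho$ with $k=2$, there is a weight measure $m$ such that $I(A)=m(D(A))$ realizes $\rho$.*

*Proof.* Covering the dominated points of a rectangular lattice requires a density of the form $\min\{an_1,bn_2\}$, and sums of such functions approximate every concave law. We place fine lattices in thin diagonal strips and give successive strips rapidly decreasing masses. The full proof is in Appendix 7.2. □

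## 4. Density Laws of Submodular Indicators for Any Number of Objectives

We now let $k\ge2$ be arbitrary and relax additivity to submodularity.

### 4.1. Distance Indicators

A *norm field* assigns to each $z\in\mathbb R^k$ a norm $\|\cdot\|_z$ whose unit sphere has positive Gauss curvature, such that $\|v\|_z$ is $C^\infty$ in $(z,v)$ for $v\ne0$. Let $\zeta(z,n)$ be the point of this sphere with outer unit normal $n$, and let $\kappa(z,n)$ be the Gauss curvature there. Define

$$\Delta_A(z)=\min_{q\in D(A)}\|q-z\|_z,\qquad I(A)=-\int_Z\Delta_A(z)\,dz .\tag{4}$$

Up to a factor, $-I(A)$ is the expected shortfall of a decision maker whose aspiration point is uniformly distributed in $Z$. For the Euclidean norm, $\Delta_A$ is the distance used by IGD⁺. Here it is averaged over the whole box, so no reference front is needed.

**Proposition 1.** *The indicator in Eq. 4 is continuous, submodular and strictly Pareto-compliant.*

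*Proof.* The value $\Delta_A(z)$ is continuous in $z$ and uniformly Lipschitz in $A$. Each $-\Delta_A(z)=\max_{a\in A}(-\Delta_{\{a\}}(z))$ is submodular. If $D(A)\supseteq D(B)$, then $\Delta_A\le\Delta_B$. If also $a\in A\setminus D(B)$, then $\Delta_A<\Delta_B$ near $a$. □

### 4.2. Number of Points Going to Infinity

We use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2). It provides a constant $q_d>0$ such that, for every bounded Borel set $K\subset\mathbb R^d$ of positive volume,

$$\min_{|B|\le N}\int_K\operatorname{dist}(x,B)^2\,dx\sim q_d\operatorname{vol}(K)^{1+2/d}N^{-2/d}\qquad(N\to\infty).\tag{5}$$

For a tame $Y$, put $t(z)=\Delta_Y(z)$. The *gap* of $A\subset Y$ is $G(A)=\int_Z(\Delta_A-t)\,dz$.

**Theorem 4** (Density and gap of distance indicators). *For every norm field, the indicator in Eq. 4 realizes the law given on unit vectors by*

$$\rho(z,n)=\kappa(z,n)^{1/(k+1)} .$$

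*On every tame problem, its optimal μ-distributions satisfy*

$$G(A_\mu)\sim\Gamma_\mu:=\frac{q_d}{2d}\,\gamma(F)^{1+2/d}\,\frac{\log\mu}{\mu^{2/d}} .$$

The logarithm explains why the result holds. If the solutions have spacing $h$, aspiration points at distance $s\gg h$ from the front lose an amount of order $h^2/s$. The integral over $s$ is dominated by the range $h\ll s\ll1$. In this range, neither the corners of the dominance cones nor the curvature of the front matter, and only the curvature of the norm remains.

Three lemmas make this precise. They are proved in Appendices 7.3–7.5. Unless stated otherwise, constants $c,C>0$ depend only on $Y$, $Z$ and the norm field. Fix $C_0$ with $|v|\le C_0\|v\|_z$ on $Z$. The first lemma gives bounds that hold also near kinks and boundaries.

**Lemma 5.** *For $0<h<1$, there is a set $P_h\subset F$ with $|P_h|\le Ch^{-d}$ that comes within distance $h$ of every point of $F^\circ$ and satisfies*

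$$\Delta_{P_h}(z)-t(z)\le C\min\{h,\ h^2/t(z)\}\qquad(z\in Z\setminus D).\tag{6}$$

*If $\operatorname{dist}(z,F)>C_0t(z)$, then $h$ can be replaced by $h^{1+1/d}$ on the right.*

For $p\in F^\circ$, put $b(p)=\zeta(p,n(p))\cdot n(p)>0$. Let $Q_p(y)$ be the second fundamental form of the unit sphere of $\|\cdot\|_p$ at $\zeta(p,n(p))$, evaluated on the tangential part of $y$, plus $(n(p)\cdot y)^2$. Its determinant on the tangent space is $\kappa(p,n(p))$. Write $e_A(p)=\min_{a\in A}Q_p(a-p)$.

**Lemma 6.** *Let $U$ be open with compact closure in $F^\circ$, and let $\varepsilon>0$. There is $\beta>0$ such that, for all small $\eta$, there is a $C^1$ embedding $\Psi:U\times(0,\eta)\to Z$ with $t(\Psi(p,s))=s$ and with Jacobian between $(1-\varepsilon)b(p)$ and $(1+\varepsilon)b(p)$. Its image contains each $z\in Z$ with $0<t(z)<\eta$ that has a nearest point of $D$ in $U$. For all finite $A\subset F$ and $z=\Psi(p,s)$,*

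$$2s\,b(p)\,(\Delta_A(z)-s)\ \ge\ (1-\varepsilon)\min\{e_A(p),\beta s^2\},\tag{7}$$

$$2s\,b(p)\,(\Delta_A(z)-s)\ \le\ (1+\varepsilon)\,e_A(p)\qquad\text{if }e_A(p)\le\beta s^2 .\tag{8}$$

**Lemma 7.** *Let $K\subset F^\circ$ be compact with $\gamma(K)>0$.*

1. *There are sets $B_N\subset F$ with $|B_N|\le N$ and $\limsup N^{2/d}\int_Ke_{B_N}\,d\sigma\le q_d\,\gamma(K)^{1+2/d}$.*
2. *If $B_\mu\subset F$, $\sup_Ke_{B_\mu}\to0$ and $\mu^{-1}\sum_{a\in B_\mu}\delta_a\to\nu$ weakly, then $\liminf\mu^{2/d}\int_Ke_{B_\mu}\,d\sigma\ge q_d\,\gamma(K)^{1+2/d}\nu(K)^{-2/d}$.*

*Proof of Theorem 4.* **Step 1: upper bound.** Fix $\alpha,\varepsilon\in(0,1)$, and let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$. By Lemma 1, there is a compact $K\subset F^\circ$ such that $\pi(\overline F)\setminus\pi(K)$ has measure below $\varepsilon$. Apply Lemma 6 to some $U\supset K$.

Choose $h=(C/\alpha\mu)^{1/d}$, so that $|P_h|\le\alpha\mu$. Let $A$ consist of $P_h$ and the $\lfloor(1-\alpha)\mu\rfloor$ points that Lemma 7 provides for $\overline U$. Since $e_A\le Ch^2$, Eq. 8 applies for $s\ge Lh$, with $L$ independent of $\mu$.

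Each $z$ can be written as $q-\tau\mathbf 1$ with $q\in\partial D$. If $\tau>0$, then $t(z)\ge c\tau$, because no point strictly below $q$ belongs to $D$. The right side of Eq. 6 therefore integrates to at most $Ch^2\log(1/h)$ along each line parallel to $\mathbf 1$. We split $Z$ into five successive parts.

- On $D$, Eq. 6 and continuity give $\Delta_A\le Ch$ at the boundary. Hence $\Delta_A\le Ch$ throughout, and $\Delta_A=0$ for $\tau\le-Ch$. The contribution to $G(A)$ is $O(h^2)$.
- The points with $0<t\le Lh$ or $t\ge\eta$ contribute $O(h^2)$, by Eq. 6.
- The points with $\operatorname{dist}(z,F)>C_0t(z)$ contribute $O(h^{2+2/d}\log(1/h))=O(h^2)$.
- The other points lie within $C_0\eta$ of $F$. For small $\eta$, those with $\pi(z)\notin\pi(K)$ project into a set of measure at most $2\varepsilon$. They contribute at most $C\varepsilon h^2\log(1/h)$.
- For small $\eta$, the remaining points have their nearest points in $U$. By Eq. 8, they contribute at most $\frac12(1+\varepsilon)^2\log\frac{\eta}{Lh}\int_Ue_A\,d\sigma$.

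Now $\log(1/h)\sim d^{-1}\log\mu$. Letting $\mu\to\infty$, then $\varepsilon\to0$, and then $\alpha\to0$ gives $\limsup G(A_\mu)/\Gamma_\mu\le1$.

**Step 2: lower bound and density.** Pass to any subsequence along which the normalized counting measures of $A_\mu$ converge, say to $\nu$. Take $h=\mu^{-1/d}\log\mu$ and $B_\mu=A_\mu\cup P_h$. Only $o(\mu)$ points are added, so the limit is still $\nu$. For any $U$ and $\varepsilon$ as in Lemma 6, there is $L$ such that $e_{B_\mu}\le\min\{e_{A_\mu},\beta s^2\}$ for $s\ge Lh$. Eq. 7 gives

$$G(A_\mu)\ge\tfrac12(1-\varepsilon)^2\log\frac{\eta}{Lh}\int_Ue_{B_\mu}\,d\sigma .$$

Partition $\overline F$ into Borel sets $S_1,S_2$, and put $g_i=\gamma(S_i)/\gamma(F)$. Apply Lemma 7 to compact subsets of $S_i\cap F^\circ$, with $U$ containing both. By inner regularity of $\gamma$,

$$1\ge\liminf\frac{G(A_\mu)}{\Gamma_\mu}\ge\sum_{i:\,g_i>0}g_i\Big(\frac{\nu(S_i)}{g_i}\Big)^{-2/d}.$$

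By Jensen's inequality, the sum is at least 1, with equality only if $\nu(S_i)=g_i$ for both $i$. Thus $\nu=\gamma/\gamma(F)$ and $G(A_\mu)/\Gamma_\mu\to1$ along the subsequence. Compactness of $\overline F$ gives both statements for the full sequence. □

### 4.3. Prescribing the Density Law

By Theorem 4, choosing a bias means prescribing the Gauss curvature of a convex body as a function of its normal. This is Minkowski's problem.

**Theorem 5** (Universality). *Let $k\ge2$, and let $\rho$ be a density law that is $C^\infty$ and strictly positive on $\overline Z\times\{n\ge0:|n|=1\}$. Then $\rho$ is realized by a continuous, submodular and strictly Pareto-compliant indicator of the form in Eq. 4.*

*Proof.* The nonnegative part of the unit sphere is disjoint from its negative. Using a cutoff function, we can therefore extend $\rho^{k+1}$ to a smooth positive function $\kappa$ on $\mathbb R^k\times\mathbb S^{d}$ that is even in $n$.

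We use two known facts (Cheng and Yau, 1976; both are elementary for $k=2$). First, every smooth $\kappa>0$ on the sphere with $\int n/\kappa(n)\,dn=0$ is the Gauss curvature of a smooth convex body, which is unique up to translation. Its support function $H$ solves

$$\det(\nabla^2H+H\,\mathrm{Id})=1/\kappa .$$

Second, the linearization of this equation is elliptic and self-adjoint, and its kernel consists of the linear functions.

For each $z$, evenness gives the integral condition, and uniqueness gives a unique origin-symmetric solution. Linear functions are odd, so the linearization is an isomorphism between the even functions in $C^{j+2,1/2}$ and those in $C^{j,1/2}$, for every $j$. By the implicit function theorem, $H$ is jointly smooth in $(z,n)$. The bodies are thus the unit balls of a norm field. Proposition 1 and Theorem 4 complete the proof. □

## 5. Application to Preferences and Test Problems

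**Example 1** (Knees). *Suppose that a bi-objective user wants solutions mainly where the slope is close to $-1$, and prescribes $\rho=\exp(-20(n_1-n_2)^2)$ for unit normals. At slope $-2$, this asks for $e^{-4}\approx0.018$ times the density at slope $-1$. By continuity, Eq. 3 applies to $(2,1)=(1,1)+(1,0)$. It shows that this ratio is at least $\frac14\sqrt{2/5}\approx0.158$ for every law of an additive indicator. No weighting implements the request, whereas Theorem 5 does.*

**Example 2** (Manhattan spacing). *The law $\rho=n_1+n_2$ spreads points evenly with respect to $\ell^1$ arc length. It is realized by a weight measure (Theorem 3), but not by any weight function (Theorem 1). Together with Example 1, this shows that weight functions, weight measures and submodular indicators have strictly increasing expressive power.*

**Example 3** (Euclidean norm). *Here $\kappa=1$, so the limit distribution of*

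$$I(A)=-\int_Z\min_{a\in A}|(a-z)\vee0|\,dz$$

*is normalized surface area. On the ZDT2 front $f(x)=1-x^2$, the part with $x\le0.1$ receives about 6.8% of the points, against 3.2% under Eq. 1 with $w=1$. The front of the three-objective DTLZ2 problem has area $\pi/2$. With $q_2=5/(18\sqrt3)$, the optimal gap is asymptotic to $\frac{5\pi^2}{288\sqrt3}\frac{\log\mu}{\mu}$, for every box $Z\supset Y$.*

## 6. Conclusions

We have asked which density laws an indicator can impose on all tame fronts of full dimension. For two objectives, weight functions allow only the square-root law. Weight measures allow all concave laws, and none that is further than a factor 4 from concave. Submodular, strictly Pareto-compliant indicators allow every smooth, strictly positive law, for any number of objectives. The obstacle to sharp trade-off preferences in the bi-objective case is therefore additivity.

Several questions remain open. We do not know the best constant in Theorem 2, or whether an analogue holds for $k\ge3$. In particular, Theorem 2 does not decide whether a singular weight measure can realize Euclidean arc length. Fronts of dimension below $k-1$ are not covered. Finally, all results concern the limit $\mu\to\infty$. In Theorem 4, the leading term exceeds some neglected terms only by a logarithm, so convergence may be slow.

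## 7. Appendix

### 7.1. Proof of Lemma 2

Let $S'$ be a segment strictly above and to the left of $S$, and let $Y=S\cup S'$. Write $I^*$ for the supremum of $I$ over finite subsets of $Y$. Since $m$ has no atoms,

$$I^*-I(A)\ge m(T_S\setminus D(A))+m(T_{S'}\setminus D(A)),$$

with equality if $A$ contains the four endpoints. Let $A^\lambda$ minimize $\lambda|A|+I^*-I(A)$. The minimum is at most $E_\lambda(S)+E_\lambda(S')+4\lambda$. Hence $A^\lambda\cap S$ is within $4\lambda$ of optimal for $E_\lambda(S)$, and likewise for $S'$.

The set $A^\lambda$ is an optimal μ-distribution for $\mu=|A^\lambda|$. As $\lambda\to0$, its value tends to $I^*$, which forces $\mu\to\infty$ by compactness and strict compliance. Therefore $|A^\lambda\cap S|$ and $|A^\lambda\cap S'|$ tend to infinity, and their ratio tends to $\gamma(S)/\gamma(S')$.

Fix $\theta\in(0,1)$, and put $\lambda_j=\theta^j\lambda$ and $\mu_j=|A^{\lambda_j}\cap S|$. Using each nearly optimal set at the neighboring price gives

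$$(\lambda_j-\lambda_{j+1})\mu_j-4\lambda_j\le E_{\lambda_j}(S)-E_{\lambda_{j+1}}(S)\le(\lambda_j-\lambda_{j+1})\mu_{j+1}+4\lambda_j .$$

With $\Sigma_\lambda(S)=(1-\theta)\sum_{j\ge0}\lambda_j\mu_j$, summation yields

$$\Sigma_\lambda(S)-\frac{4\lambda}{1-\theta}\le E_\lambda(S)\le\frac{\Sigma_\lambda(S)}\theta+\frac{4\lambda}{1-\theta}.$$

The same holds for $S'$. As $\lambda\to0$, we have $\Sigma_\lambda(S)/\lambda\to\infty$ and $\Sigma_\lambda(S)/\Sigma_\lambda(S')\to\gamma(S)/\gamma(S')$. Since $\theta$ can be arbitrarily close to 1, the same limits hold for $E_\lambda$.

Any two segments can be compared with a common $S'$ near the upper left corner of $Z$. We may thus take $\psi(\lambda)=E_\lambda(S_0)/\gamma(S_0)$ for a fixed segment $S_0$. □

### 7.2. Proof of Theorem 3

The function $u(z)=z_1-z_2$ parametrizes $\partial D$. Put $r(z,\xi)=\rho(z,(\xi,1-\xi))$. On $F^\circ$, we have $d\gamma=r(p,\xi)\,du$ with $\xi=n_1/(n_1+n_2)$.

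**Step 1: approximation by tents.** Fix a compact box $Z'\subset Z$ and $0<\delta<1/4$. For $l=1,\dots,K$, we can choose $\alpha_l,\beta_l>0$ with $\alpha_l+\beta_l=1$ and continuous functions $b_l:Z'\to[0,\delta]$ such that the tents $\tau_l(\xi)=\min\{(1-\xi)/\alpha_l,\ \xi/\beta_l\}$ satisfy

$$\Big|\sum_lb_l(z)\tau_l(\xi)-r(z,\xi)\Big|\le\delta\quad(\delta\le\xi\le1-\delta),\qquad\sum_lb_l(z)\le4r(z,\tfrac12),\tag{9}$$

and such that $\alpha_l\beta_j/(\alpha_j\beta_l)$ is irrational for $j\ne l$.

To see this, interpolate $r(z,\cdot)$ linearly on a fine grid, with the values at 0 and 1 replaced by zero. The interpolant is concave and at most $2r(z,\frac12)$. It is therefore a nonnegative combination of tents, whose coefficients sum to twice its integral. Split each term into many equal parts and move their peaks slightly.

**Step 2: one layer.** Fix $u_0$. Choose $M$ large, then $\varepsilon$ small, then $\eta$ small. In this step, lengths are measured in units of $\eta$, and $O(1)$ terms depend only on the data of Step 1.

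For each $l$, take the lattice generated by $(\alpha_l,\varepsilon)$ and $(\varepsilon,\beta_l)$, indexed by $\mathbb Z^2$. Attach to each lattice point $z$ the *needle* from $z$ to its *top* $z+\varepsilon\mathbf 1$. The *layer* consists of the needles of lattice $l$, for all $l$, whose lattice point lies in the band

$$z\in Z',\qquad lM\le u(z)-u_0\le lM+b_l(z)M .$$

Within a lattice, every point of a needle covers all needles of larger index. Needles with incomparable indices differ in $u$ by at least $1-2\varepsilon$.

Let $q\in\partial D$ have $u(q)=u_0$. Call the disc of radius $R=10(K+1)M$ about $q$ the *window*, and suppose that it lies in $Z'$. For small $\eta$, each $b_lM$ varies by at most 1 on it. We claim the following.

(i) The part of the layer in $D$ can be covered by $(5r(q,\frac12)+1)M$ points of $Y$.

(ii) Suppose that, in the window, $\partial D$ lies within $\varepsilon$ of a line with normal $(\xi,1-\xi)$, where $\delta\le\xi\le1-\delta$. Then $(r(q,\xi)+4\delta)M$ points suffice. Moreover, the layer has at least $(r(q,\xi)-4\delta)M$ needles contained in $D$ whose *arcs* $\{p\in\partial D:p\le\text{top}\}$ are pairwise disjoint. These needles and arcs lie in the window, and each arc has $u$-length at least $\varepsilon$.

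For (i), note that every needle of the layer not contained in the window is covered by $q$ or misses $D$. Among the other needles that meet $D$, take those of minimal index in each band, and select their lowest points in $D$. Band $l$ needs at most $(b_l(q)M+1)/(1-2\varepsilon)+1$ points. Each point of $D$ is covered by a point of $Y$, so Eq. 9 gives (i).

For (ii), observe that, in the window, the needles of lattice $l$ lie within $C_M\varepsilon$ of the points of a translate of $\alpha_l\mathbb Z\times\beta_l\mathbb Z$. Call such a point *critical* if it lies within $\sqrt\varepsilon$ of the line. The needle of a noncritical point lies in $D$ if the point is above the line, and misses $D$ otherwise.

Two critical points in one lattice force the line to be almost parallel to one of finitely many vectors of that lattice. By the irrationality condition and the bounds on $\xi$, this happens for at most one $l$ when $\varepsilon$ is small. For that band, we use the bound from (i), which is at most $2\delta M$, and we select no arcs.

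Consider any other $l$. The minimal points of the rectangular lattice in the upper half-plane lie within $O(1)$ of the line. There is one in each row or one in each column, whichever the line crosses less often. The band therefore contains $b_l(q)\tau_l(\xi)M+O(1)$ of them. Every lattice point of the half-plane is covered by a minimal one whose $u$-value differs by $O(1)$: move along $-\mathbf 1$ to the line, round up to the lattice, and descend to a minimal point. The single critical point affects only $O(1)$ minimal indices. Using the lowest points in $D$ of the minimal needles in or near the band, we obtain a cover of size $b_l(q)\tau_l(\xi)M+O(1)$.

Now discard the $O(1)$ minimal points near the critical point or the edges of the band. The remaining needles lie in $D$. The componentwise minimum of any two remaining points is a noncritical lattice point below the line, so their arcs are disjoint. Each arc lies within $O(1)$ of its needle, so arcs from different bands are disjoint as well. Finally, $D$ contains the square that has the needle as its diagonal, which gives the bound on the length. Summing over $l$ with Eq. 9 proves (ii).

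**Step 3: the measure.** Let $(u_i)$ be equidistributed in the interval $u(Z)$. For all large $i$, construct layer $i$ at $u_i$ with $M=i$. Let $Z'_i$ increase to $Z$ and $\delta_i$ decrease to 0 so slowly that $M=i$ is admissible in Step 2. Choose $\eta_i$ so small that also

$$R_i^2\eta_i\le\varepsilon_i/i\qquad\text{and}\qquad4R_i\eta_i<\varepsilon_j\eta_j\quad(j<i).\tag{10}$$

Spread a mass $\omega_i>0$ uniformly on each needle of layer $i$. Choose these masses decreasing, and such that all layers after $i$ together have mass less than $\omega_i$. The resulting measure $m$ is finite and vanishes on axis-parallel lines. Applying (ii) to short segments shows that it is positive on every nonempty open subset of $Z$.

**Step 4: optimal μ-distributions.** Fix a tame $Y$. Then $\overline F$ consists of finitely many points and finitely many open arcs of $F^\circ$. These points cover all of $D$ outside the $u$-range of the arcs. On a compact subarc of $F^\circ$, the first condition in Eq. 10 ensures that (ii) applies, with the tangent line, for all large $i$.

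Put $\chi_j=j^2/(2|u(Z)|)$. Equidistribution and summation by parts give $\chi_j^{-1}\sum_{i\le j}i\,g(u_i)\to\int g\,du$ for Riemann integrable $g$. Let $N_j$ be the least number of points of $Y$ that cover the parts in $D$ of all layers up to $j$. Use (ii) on compact subarcs, and (i) on arbitrarily small neighborhoods of the finitely many remaining points. This gives

$$N_j\le(\gamma(F)+o(1))\,\chi_j .$$

For a compact arc $J\subset F^\circ$, collect the arcs from (ii) successively for all large $i\le j$ with $u_i\in u(J)$. By the second condition in Eq. 10, each new window meets at most two of the disjoint arcs collected earlier. Delete those. We obtain at least $(\gamma(J)-o(1))\chi_j$ disjoint arcs within any given neighborhood of $J$. In particular, $N_j\to\infty$.

Given a large $\mu$, choose $j$ with $N_j\le\mu<N_{j+1}$. Then $\mu\le(\gamma(F)+o(1))\chi_j$. An optimal μ-distribution leaves a mass less than $\omega_j$ of $D$ uncovered. It must therefore cover the top of every needle in $D$ from the layers up to $j$, and so it has a point in each collected arc. Hence every weak limit $\nu$ of the normalized counting measures satisfies $\nu(J)\ge\gamma(J)/\gamma(F)$ for all $J$. Both are probability measures, so they coincide. □

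### 7.3. Proof of Lemma 5

Let $g$ be the gradient of $\|\cdot\|_z$ at $v\ne0$. Smoothness and positive curvature give $c\le|g|\le C$ and

$$c|y|^2\le\|v+y\|_z^2-\|v\|_z^2-2\|v\|_z\,g\cdot y\le C|y|^2 .\tag{11}$$

Let $\mathcal N$ be the set of pairs $(p,u)$ with $p\in F$ and $|u|=1$ such that the open Euclidean ball with center $p-ru$ and radius $r$ misses $D$ for some $r\in(0,1]$. Call the largest such $r$ the *reach* of the pair. Let $\mathcal N_0\subset\mathcal N$ consist of the pairs with some $u_i=0$.

Both sets are definable. Partition $F$ into finitely many definable $C^2$ manifolds to which no coordinate direction is anywhere tangent. This is possible by induction on the dimension, since tangency on an open subset would give an axis-parallel segment in $F$. If $(p,u)\in\mathcal N$, then $u$ is normal to the manifold containing $p$. Each unit normal bundle has dimension $d$, and $u_i=0$ is a nontrivial condition on each normal space. Hence $\dim\mathcal N\le d$ and $\dim\mathcal N_0\le d-1$.

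A bounded definable set of dimension $j$ can be partitioned into $O(h^{-j})$ sets of diameter at most $h$ (Yomdin and Comte, 2004). Partition $\mathcal N$ with diameter $h$ and $\mathcal N_0$ with diameter $h^{1+1/d}$. This gives $O(h^{-d})$ classes. From each, choose a pair whose reach is at least half the supremum in the class, and let $P_h$ consist of the first components. Since $(p,n(p))\in\mathcal N$ for $p\in F^\circ$, the distance property holds.

Let $z\in Z\setminus D$ have nearest point $q\in D$, and put $t=t(z)$. Let $g$ be the gradient at $q-z$ and $u=g/|g|$. Then $u\ge0$. By Eq. 11, the open Euclidean ball with center $q-ctu$ and radius $ct$ lies in $\{x:\|x-z\|_z<t\}$, so it misses $D$. Choose $p\in F$ with $p\le q$. The ball still misses $D$ after translation by $p-q\le0$. Thus $(p,u)\in\mathcal N$, with reach at least $ct$.

Let $(a,v)$ represent its class. Its reach is at least $ct/2$, and $p$ lies outside the corresponding ball. This gives $v\cdot(a-p)\le Ch^2/t$. Since $|u-v|\le h$ and $t$ is bounded, also $u\cdot(a-p)\le Ch^2/t$. The point $q+a-p$ lies in $D(P_h)$, so Eq. 11 yields

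$$\Delta_{P_h}(z)^2\le t^2+2t\,g\cdot(a-p)+Ch^2\le t^2+Ch^2 .$$

This implies Eq. 6.

If $\operatorname{dist}(z,F)>C_0t$, then $q\ne p$, say $q_i>p_i$. Decreasing $q_i$ slightly does not leave $D$, so $u_i=0$. The same argument then applies to the finer partition of $\mathcal N_0$. □

### 7.4. Proof of Lemma 6

In this proof, constants may depend on $U$. For small $|s|$, the equation

$$z=p-s\,\zeta(z,n(p))$$

has a unique solution $\Psi(p,s)$ in $Z$, by contraction. It is $C^1$ by the implicit function theorem. We have $\Psi(p,0)=p$, and the Jacobian at $s=0$ is $b(p)$. Compactness of $\overline U$ gives the embedding and the bounds on the Jacobian. The displayed equation is also the first-order condition for $p\in U$ to be nearest to $z$ at distance $s$, which proves the statement about the image.

Fix $z=\Psi(p,s)$, and write $n=n(p)$ and $\zeta=\zeta(z,n)$. The gradient of $\|\cdot\|_z$ at $p-z=s\zeta$ is $n/(\zeta\cdot n)$. For small $y$, the $C^2$ property gives $n\cdot y\ge-C|y|^2$ if $p+y\in D$, and $|n\cdot y|\le C|y|^2$ if $p+y\in F$. For small $\eta$, Eq. 11 therefore implies

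$$\|p+y-z\|_z^2\ge s^2+c|y|^2\qquad\text{if }p+y\in D\text{ and }\|p+y-z\|_z\le2s .\tag{12}$$

In particular, $t(z)=s$.

Let $\theta>0$ be small. If $p+y\in F$ and $|y|\le\theta s$, Taylor's formula gives

$$\|s\zeta+y\|_z=s+\frac{H[y,y]}{2s}+O\Big(|y|^2+\frac{|y|^3}{s^2}\Big),$$

where $H$ is the Hessian of $\|\cdot\|_z$ at $\zeta$. On $n^\perp$, the second fundamental form of the unit sphere is $(\zeta\cdot n)H$. Since $z=p+O(s)$ and $n\cdot y=O(|y|^2)$, we obtain

$$2s\,b(p)\big(\|p+y-z\|_z-s\big)=\big(1+O(\eta+\theta)\big)\,Q_p(y).\tag{13}$$

Take $\eta$ and $\theta$ so small that the relative error is at most $\varepsilon$. If $\beta$ is small and $e_A(p)\le\beta s^2$, the point attaining $e_A(p)$ has $|y|\le\theta s$. This proves Eq. 8.

For Eq. 7, we may assume $2s\,b(p)(\Delta_A(z)-s)<\beta s^2$. Let $p+y$ be nearest to $z$ in $D(A)$. By Eq. 12, $|y|\le\theta s$ when $\beta$ is small. Since $n$ is uniformly positive on $\overline U$, the gradient of the norm at $s\zeta+y$ is strictly positive for small $\theta$. Decreasing any coordinate would reduce the distance, so $p+y$ is a minimal point of $D(A)$ and belongs to $A$. Eq. 13 now gives Eq. 7. □

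### 7.5. Proof of Lemma 7

Near $p_0\in F^\circ$, project orthogonally onto the tangent space and apply a linear map that turns $Q_{p_0}$ into the standard form. This gives a chart $\phi$ onto a small ball. Put $\kappa_0=\kappa(p_0,n(p_0))$. Up to factors arbitrarily close to 1, we have in this chart

$$Q_p(a-p)=|\phi(a)-\phi(p)|^2,\qquad dx=\kappa_0^{1/2}\,d\sigma,\qquad d\gamma=\kappa_0^{1/(d+2)}\,d\sigma .$$

Let $K'$ be a Borel set of positive measure with compact closure in the chart. By Eq. 5, and up to such factors, the least value of $\int_{K'}e_B\,d\sigma$ for $N$ points of the chart is asymptotic to

$$q_d\,\kappa_0^{1/d}\sigma(K')^{1+2/d}N^{-2/d}=q_d\,\gamma(K')^{1+2/d}N^{-2/d}.\tag{14}$$

The Euclidean minimizers can be kept inside the chart by projecting them onto a closed ball that contains $\phi(K')$.

For the first statement, partition $K$, up to a null set, into finitely many such sets $K_j$. Give $\lfloor N\gamma(K_j)/\gamma(K)\rfloor$ points to $K_j$, sum Eq. 14, and let the charts shrink.

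For the second, take finitely many disjoint compact sets $K_j\subset K$, each inside a chart, that carry all but an arbitrarily small part of $\gamma(K)$. Only points within distance $o(1)$ of $K_j$ determine $e_{B_\mu}$ on $K_j$. By weak convergence, there are at most $(\nu(K_j)+o(1))\mu$ of them. Apply Eq. 14 and then Hölder's inequality in the form

$$\sum_j\gamma(K_j)^{1+2/d}\nu(K_j)^{-2/d}\ge\Big(\sum_j\gamma(K_j)\Big)^{1+2/d}\nu(K)^{-2/d}.$$

Letting the charts shrink and the omitted part tend to zero completes the proof. □
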